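# Non-Shannon inequalities for the quantum triangle causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the triangle causal structure, three observed variables are generated from three independent sources, each shared by one pair. Weilenmann and Colbeck derived three infinite families of entropy inequalities for this structure, assuming classical sources. We remove this assumption. For arbitrary quantum sources the first family holds unchanged, and the other two hold after one coefficient is increased by a factor of at most eight. We also prove a Zhang–Yeung inequality for Holevo quantities, which implies that quantum sources obey all Shannon-type constraints of the classical triangle. Hence even the quantum entropy cone lies strictly inside the Shannon approximation to the classical one. It is also not polyhedral. By contrast, the previously known outer approximation to the quantum cone is exactly the cone allowed by no-signalling and independence. Whether the classical and quantum cones coincide remains open.

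## 1 Introduction

A hypothesis about which observations have common causes can often be tested without access to those causes. Entropy inequalities are convenient for this because they are linear and do not depend on the size of the hidden systems. They may, however, depend on the nature of those systems. If an inequality has been proved only for classical causes, its violation leaves open whether the causal structure is wrong or the causes are quantum.

The triangle causal structure is a standard example. For classical sources, Chaves, Luft and Gross [3] found the seven constraints that follow from the Shannon inequalities. Weilenmann and Colbeck [1] showed that these are not tight. Starting from the non-Shannon inequalities of Zhang and Yeung [6] and Matúš [7], they derived three infinite families of further constraints. For quantum sources, the only causal constraints on the entropy vector that we know of in the literature are the three monogamy inequalities [2, 4, 5]. This gap between the classical and quantum approximations is discussed in [1, 8].

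There are two obstacles to closing it. A quantum source does not coexist with the outcomes obtained from it, so the joint entropies in the classical proofs are undefined. Moreover, classical non-Shannon inequalities can fail for the von Neumann entropy [9, 10].

In this paper we avoid both obstacles by constructing auxiliary *classical* variables from many copies of the quantum network. After introducing notation in Section 2, we extend the three families to quantum sources in Section 3.1. In Section 3.2 we do the same for the seven Shannon-type constraints, and in Section 3.3 we derive consequences for the shape of the quantum cone. Section 4 shows that no-signalling and independence alone imply nothing beyond monogamy. The two constructions of auxiliary variables are given in the appendices.

## 2 Entropy cones of the triangle causal structure

### 2.1 Shannon and non-Shannon inequalities

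Random variables have finite alphabets unless stated otherwise. The entropy vector of $X,Y,Z$ is
$$(H(X),H(Y),H(Z),H(XY),H(XZ),H(YZ),H(XYZ)),$$
and $\Gamma_3$ is the cone defined by the Shannon inequalities on three variables. We often use $I(V:W|X)\ge0$ in the form
$$H(X|VW)\le H(X)-I(X:V)-I(X:W)+I(V:W).\tag{1}$$
We also need the following result.

**Proposition 1** (Matúš [7]; see also [1, Prop. 2])**.** *For random variables $X_1,\dots,X_4$, let*
$$J=I(X_1:X_2|X_3)+I(X_1:X_2|X_4)+I(X_3:X_4)-I(X_1:X_2)$$
*and $K_j=I(X_2:X_j|X_1)+I(X_1:X_2|X_j)$ for $j=3,4$. For every integer $s\ge1$,*
$$sJ+I(X_1:X_3|X_2)+\tfrac{s(s+1)}2K_3\ge0,\tag{2}$$
$$sJ+I(X_1:X_3|X_2)+sK_3+\tfrac{s(s-1)}2K_4\ge0.\tag{3}$$

### 2.2 The classical and quantum triangle

In the triangle $C_3$, the source $A$ is shared by $Y$ and $Z$, the source $B$ by $X$ and $Z$, and the source $C$ by $X$ and $Y$. In the classical version $C_3^{\rm C}$, the sources are independent random variables. A distribution is compatible with the quantum version $C_3^{\rm Q}$ if
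$$P(x,y,z)=\langle\psi|E_x\otimes F_y\otimes G_z|\psi\rangle,\qquad \psi=\psi_A\otimes\psi_B\otimes\psi_C.\tag{4}$$
Here $\psi_A,\psi_B,\psi_C$ are states of $A_YA_Z$, $B_XB_Z$, $C_XC_Y$, and $\{E_x\},\{F_y\},\{G_z\}$ are POVMs on $B_XC_X$, $A_YC_Y$, $A_ZB_Z$. We write $\rho_S$ for the reduced state of a system $S$.

Taking the sources to be pure is no restriction, since a purifying system can be given to one recipient. We also take them to be finite-dimensional. Our inequalities for the observed entropies extend to infinite-dimensional sources by truncating the Schmidt decompositions and using continuity.

We write $\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm C})\subseteq\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm Q})$ for the closed convex cones generated by the entropy vectors of the compatible distributions.

### 2.3 Known approximations

Define
$$\begin{aligned}
t&=I(X:Y)-I(X:Y|Z),\\
u_X&=H(X)-I(X:Y)-I(X:Z),\\
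v_X&=I(X:Y|Z)+I(X:Z|Y),
\end{aligned}$$
and define $u_Y,u_Z,v_Y,v_Z$ by symmetry. The interaction information $t$ is symmetric in the three variables, and $H(X|YZ)=t+u_X$. Every constraint below is understood to include its permutations.

The outer approximation $\Gamma_{\mathcal M}(C_3^{\rm Q})$ of [4] consists of the vectors in $\Gamma_3$ that obey monogamy, $u_X\ge0$. The Shannon approximation $\Gamma_{\mathcal M}(C_3^{\rm C})$ of [3] consists of those that obey
$$u_X\ge0,\qquad t\le u_X+u_Y,\qquad 2t\le u_X+u_Y+u_Z.\tag{5}$$
Up to relabelling, Proposition 4 of [1] states that in $C_3^{\rm C}$, for all integers $s\ge1$,
$$(s+1)t\le I(Y:Z)+\tfrac{s(s+1)}2v_X,\tag{6}$$
$$(s+1)t\le u_Y+\tfrac{s(s+1)}2u_X,\tag{7}$$
$$(s+1)t\le u_Y+s\,u_X+\tfrac{s(s-1)}2v_X.\tag{8}$$
The same paper gives the inner approximation [1, Prop. 9]
$$\{w\in\Gamma_3:t\le0\}\subseteq\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm C}).\tag{9}$$
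Finally, we use one known constraint on the distributions themselves.

**Proposition 2** (quantum Finner inequality, Renou et al. [11, Thm. 2])**.** *If $P$ is compatible with $C_3^{\rm Q}$, then for all non-negative functions $f,g,h$,*
$$\mathbb E[f(X)g(Y)h(Z)]^2\le\mathbb E[f(X)^2]\,\mathbb E[g(Y)^2]\,\mathbb E[h(Z)^2].$$

## 3 Improved outer approximation to the quantum entropy cone

### 3.1 Infinite families of inequalities

Our main result is the following.

**Proposition 3.** *Every distribution compatible with $C_3^{\rm Q}$ obeys, for all integers $s\ge1$,*
$$(s+1)t\le I(Y:Z)+\tfrac{s(s+1)}2v_X,\tag{10}$$
$$(s+1)t\le u_Y+(s^2+3s+4)\,u_X,\tag{11}$$
$$(s+1)t\le u_Y+4(s+1)\,u_X+\tfrac{s(s-1)}2v_X.\tag{12}$$

Inequality (10) is identical to (6). Inequalities (11) and (12) differ from (7) and (8) only in the coefficient of $u_X$, which is larger by a factor of at most $8$. These two rest on a lemma that provides classical substitutes for the sources adjacent to $X$.

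**Lemma 4.** *Every distribution compatible with $C_3^{\rm Q}$ extends to a distribution of five classical variables $X,Y,Z,\hat B,\hat C$ such that*

(a) *$\hat B$ and $\hat C$ are independent;*

(b) *$(X,\hat B)$ is distributed as $(X,Z)$, and $(X,\hat C)$ as $(X,Y)$;*

(c) *both $I(\hat B:\hat CY)$ and $I(\hat C:\hat BZ)$ are at most $H(X|\hat B\hat CYZ)$.*

The proof is in Appendix B. For classical sources, the two mutual informations in (c) can be made zero. The lemma shows that for quantum sources they can be made at most $u_X$, as we now see.

*Proof of (11) and (12).* Take the extension of Lemma 4 and abbreviate
$$u=u_X,\qquad h=H(X|\hat B\hat CYZ),\qquad i=I(\hat C:Z),\qquad d=I(X:\hat C|Y).$$
By (b), $I(X:\hat C)=I(X:Y)$, so also $I(X:Y|\hat C)=d$.

We apply (1) four times, using (a)–(c). The choice $(V,W)=(\hat B,\hat C)$ gives $h\le u$, and hence $i\le u$. The choice $(\hat B,\hat CY)$ gives $h\le u-d+h$. Together with the choices $(\hat C,Z)$ and $(\hat B,Y)$, this yields
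$$i\le u,\qquad d\le u,\qquad H(X|\hat CZ)\le u+i,\qquad H(X|\hat BY)\le2u.\tag{13}$$

Next we bound $I(Y:\hat C|X)$. Since $H(X|YZ)=t+u$, the last bound in (13) gives $I(X:\hat B|YZ)\ge t-u$. By (c), $I(\hat C:\hat B|Z)\le h-i$. Therefore
$$\begin{aligned}
H(XY|\hat CZ)&=I(XY\hat C:\hat B|Z)-I(\hat C:\hat B|Z)+H(XY|\hat B\hat CZ)\\
&\ge(t-u)-(h-i)+h=t-u+i.
\end{aligned}$$
Subadditivity and (13) now give $H(Y|\hat CZ)\ge t-2u$. Using $I(Y:Z|\hat C)\ge I(Y:Z)-i$, we obtain
$$H(Y|\hat CX)=H(Y|\hat CZ)+I(Y:Z|\hat C)-d\ge I(Y:Z)+t-4u.$$
Since $H(Y|X)=u_Y+I(Y:Z)$, it follows that
$$I(Y:\hat C|X)\le u_Y-t+4u.\tag{14}$$

Now apply Proposition 1 to $(X_1,X_2,X_3,X_4)=(Y,X,\hat C,Z)$. Here
$$J=d+i-t\le2u-t,\qquad K_3=2d\le2u,\qquad K_4=v_X.$$
Inserting these and (14) into (2) and (3) gives (11) and (12). ∎

For the first family we combine Proposition 2 with conditionally independent copies, the device introduced in [6].

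*Proof of (10).* We first recall the mutual information form of Proposition 2 (cf. [11, App. C]). For any $U$ jointly distributed with $X,Y,Z$,
$$I(U:X)+I(U:Y)+I(U:Z)\le2I(U:XYZ).\tag{15}$$
To see this, let $Q$ be the distribution of $XYZ$ conditioned on a value of $U$. Take $f=\sqrt{Q_X/P_X}$, and define $g$ and $h$ in the same way. Jensen's inequality and Proposition 2 give
$$\mathbb E_Q\log(fgh\,P/Q)\le\log\mathbb E_P[fgh]\le0.$$
Averaging over the value of $U$ gives (15).

Let $X_1,X_2,\dots$ be conditionally independent given $(Y,Z)$, each with conditional distribution $P_{X|YZ}$, and let $U_k=(X_1,\dots,X_k)$. The triple $(X_{k+1},Y,Z)$ has distribution $P$, and $I(U_k:X_{k+1}YZ)=I(U_k:YZ)$. By (15) and subadditivity,
$$I(U_k:X_{k+1})\le H(U_k|Y)+H(U_k|Z)-2H(U_k|YZ)\le k\,v_X.$$
Summing over $k=1,\dots,s$ shows that $U=U_{s+1}$ satisfies $H(U)\ge(s+1)H(X)-\frac{s(s+1)}2v_X$. Hence
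$$\begin{aligned}
I(Y:Z)&\ge I(Y:Z)-I(Y:Z|U)\\
&=H(U)-H(U|Y)-H(U|Z)+H(U|YZ)\\
&\ge(s+1)\big[H(X)-H(X|Y)-H(X|Z)+H(X|YZ)\big]-\tfrac{s(s+1)}2v_X.
\end{aligned}$$
The expression in square brackets is $t$. ∎

### 3.2 A Zhang–Yeung inequality for quantum sources

For classical $C$, the Zhang–Yeung inequality gives $t\le I(X:C|Y)+I(Y:C|X)$. These terms are undefined for a quantum source. Classically, however, $I(X:C|Y)=I(X:C)-I(X:Y)$. This difference has a quantum analogue, because $X$ coexists with the unmeasured system $C_Y$. Written in this way, the inequality holds with its classical coefficients.

**Proposition 5.** *In every quantum model (4),*
$$t\le\big[I(X:C_Y)-I(X:Y)\big]+\big[I(Y:C_X)-I(X:Y)\big].\tag{16}$$
*Consequently, every distribution compatible with $C_3^{\rm Q}$ obeys*
$$t\le u_X+u_Y,\qquad 3t\le u_X+u_Y+u_Z.\tag{17}$$

Classically, one can prove (16) by drawing a second sample $X'$ of $X$ from the same value of $C$. The next lemma, proved in Appendix C, replaces this step.

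**Lemma 6.** *In every quantum model (4), $P$ extends to a distribution of classical variables $X',X,Y,Z$ such that $X'$ is independent of $Z$, the pair $(X',Y)$ is distributed as $(X,Y)$, and*
$$H(X'|XYZ)+H(Y|XX')\ge H(X|C_Y)+H(Y|C_X).\tag{18}$$

*Proof of Proposition 5.* For this extension, the Shannon inequalities give
$$\begin{aligned}
I(X:Y|Z)&\ge I(X:X'|Z)-I(X:X'|YZ),\\
I(X:X'|YZ)&\le H(X|Y)-H(X'|XYZ),\\
I(X:X'|Z)&\ge I(X:X')\ge2I(X:Y)-H(Y)+H(Y|XX').
\end{aligned}$$
The last line uses the independence of $X'$ and $Z$, followed by (1) applied to $H(Y|XX')$. Combining these bounds with (18) yields
$$I(X:Y|Z)\ge3I(X:Y)-I(X:C_Y)-I(Y:C_X),$$
which is (16).

There are six brackets of the kind appearing in (16), one for each observed variable and adjacent source. All are non-negative by data processing. Since $B_Z$ and $C_Y$ are in a product state, strong subadditivity gives
$$I(X:B_Z)+I(X:C_Y)\le I(X:B_ZC_Y)\le H(X).$$
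Thus the two brackets belonging to $X$ sum to at most $u_X$, and likewise for $Y$ and $Z$. This gives the first inequality in (17). Adding (16) over the three sources gives the second. ∎

### 3.3 Shape of the quantum entropy cone

**Proposition 7.**

(i) $\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm Q})\subsetneq\Gamma_{\mathcal M}(C_3^{\rm C})$.

(ii) *The classical and quantum entropy cones have the same intersection with the hyperplane $u_X=0$, and also with the hyperplane $v_X=0$.*

(iii) *The cone $\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm Q})$ is not polyhedral.*

(iv) *If $(s+1)t\le I(Y:Z)+\kappa_sv_X$ holds for all $s$, even just in $C_3^{\rm C}$, then $\kappa_s\ge(1-o(1))\,s^2/(8\ln s)$.*

Part (i) strengthens the strict inclusion $\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm C})\subsetneq\Gamma_{\mathcal M}(C_3^{\rm C})$ of [1], and part (iii) is the quantum counterpart of Conjecture 5 there. Part (iv) shows that the growth of the coefficient in (10) is optimal up to a logarithm. The argument for (iii) follows the pattern of [7, 13], which is applied to Gaussian variables in [14].

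*Proof.* (i) Monogamy and (17) imply (5). The vector $(2,3,3,4,4,5,6)$, which was excluded classically in [1], has $t=u_Y=u_Z=I(Y:Z)=1$ and $u_X=v_X=0$. It lies in $\Gamma_{\mathcal M}(C_3^{\rm C})$ and violates (10).

(ii) Let $s\to\infty$ in (11) if $u_X=0$, and in (10) if $v_X=0$. In both cases $t\le0$, so (9) applies.

(iii) Let $A,B,C$ be independent standard Gaussian variables. For $0<\eta<1$, set
$$X=\frac{B+C}{\sqrt2},\qquad Y=\sqrt{1-\eta}\,A+\sqrt\eta\,C,\qquad Z=\sqrt{1-\eta}\,A+\sqrt\eta\,B.$$
In natural units,
$$I(X:Y)=I(X:Z)=\tfrac12\ln\tfrac2{2-\eta},\qquad I(X:YZ)=\tfrac12\ln\tfrac{2-\eta}{2-2\eta}.$$
Hence
$$t=\tfrac\eta4+O(\eta^2),\qquad v_X=\tfrac{\eta^2}4+O(\eta^3),\qquad\text{while}\quad I(Y:Z)=\tfrac12\ln\tfrac1{2\eta-\eta^2}.\tag{19}$$
These four mutual informations are finite. They are approximated arbitrarily well by rounding first the outputs and then the sources to finitely many values. So any linear inequality in $t$, $v_X$ and $I(Y:Z)$ that is valid in $C_3^{\rm C}$ also holds for (19).

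Suppose the quantum cone had finitely many generators. Each has $v_X\ge0$, and by (10) those with $v_X=0$ have $t\le0$. Then $t\le\kappa v_X$ would hold throughout the cone for some constant $\kappa$. This contradicts (19) as $\eta\to0$.

(iv) Take $\eta=4(\ln s)/s$ in (19). For large $s$ we have $(s+1)t=(1+o(1))\ln s$ and $I(Y:Z)\le\frac12\ln s$, while $v_X=(4+o(1))(\ln s)^2/s^2$. ∎

We have not decided whether the loss in (11) and (12) is necessary.

**Open Problem 8.** Do (7) and (8) hold in $C_3^{\rm Q}$ with their classical coefficients? The first case is $2t\le u_X+u_Y$. A violation would separate the classical and quantum entropy cones.

## 4 The non-signalling triangle

We now show that some assumption on the sources is needed for the results above. We use the conditions of no-signalling and independence of [12, 15].

For $m\ge1$, consider a ring of $3m$ observed nodes labelled $X,Y,Z,X,\dots$, with a source between each pair of neighbours. An *arc* is a proper subset of the nodes that are consecutive in the ring. We call $P$ compatible with $C_3^{\rm NS}$ if there are distributions $P_m$ on these rings, with $P_1=P$, such that:

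- the marginal on an arc depends only on its length and on the label of its first node;
- arcs that pairwise share no source are mutually independent.

Classical and quantum models satisfy these conditions, as one sees by repeating their sources and measurements around the ring.

**Proposition 9.** $\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm NS})=\Gamma_{\mathcal M}(C_3^{\rm Q})$. *In particular, the quantum and non-signalling entropy cones of the triangle differ.*

*Proof.* In the ring with six nodes, the two ends of an arc $Z,X,Y$ are independent. So (1) gives $u_X\ge0$, as in [5, 12].

For the converse, let each source send a uniform element of $\{1,\dots,N\}$, and let each node output the *unordered* pair that it receives. This defines $P_m$ for $m\ge2$. For $P_1$, take instead
$$X=\{W,W_1\},\qquad Y=\{W,W_2\},\qquad Z=\{W,W_3\},$$
with $W,W_1,W_2,W_3$ independent and uniform. Arcs of the triangle have at most two nodes, and on these $P_1$ agrees with the larger rings. Hence $P_1$ is compatible with $C_3^{\rm NS}$.

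Any subset of the outputs determines the $W$-variables occurring in it up to one bit. The entropy vector of $P_1$ is therefore $w_0\log N+O(1)$, where $w_0=(2,2,2,3,3,3,4)$. Thus $w_0$ lies in the non-signalling cone.

Now let $w\in\Gamma_{\mathcal M}(C_3^{\rm Q})$, with interaction information $t$. If $t\le0$, use (9). If $t>0$, the vector $w-tw_0$ has interaction information zero and the same conditional mutual informations as $w$. Its conditional entropies $H(X|YZ)$, $H(Y|XZ)$, $H(Z|XY)$ equal the non-negative values $u_X,u_Y,u_Z$ of $w$. It therefore lies in $\Gamma_3$, and so in the classical cone by (9). In both cases $w$ lies in the non-signalling cone.

The last claim follows because $w_0$ violates (10). ∎

This construction combines two known observations. Larger rings do not constrain the three-party correlations of the triangle [16], and a triangle and a three-edge star have the same line graph [17].

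## 5 Conclusions

We have extended the three infinite families of Weilenmann and Colbeck to quantum sources, one exactly and two with a bounded loss in a single coefficient. The resulting relations between the cones are
$$\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm C})\subseteq\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm Q})\subsetneq\Gamma_{\mathcal M}(C_3^{\rm C})\subsetneq\Gamma_{\mathcal M}(C_3^{\rm Q})=\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm NS}).$$
Whether the first inclusion is strict is Open Problem 10 of [1], which we have not resolved. Our results restrict where a separation could occur. It cannot be detected by (5) or (6), and it cannot lie on any of the hyperplanes of Proposition 7(ii).

## Appendix A: Typicality

In the appendices we use $n$ independent copies of the model (4). Outcomes are strings of length $n$, and $\psi$, $\rho_S$, $E_x$, etc. denote the corresponding tensor products. Entropies refer to a single copy and are in bits. Limits are taken as $n\to\infty$.

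The *type* of a string is its empirical distribution. A string is *$p$-typical* if every entry of its type is within $n^{-1/3}$ of that of $p$. We use the following standard facts [18].

- The $p$-typical strings have probability $1-o(1)$ under $p^{\otimes n}$.
- There are polynomially many types.
- There are $2^{nH_Q(V)-o(n)}$ strings of type $Q_V$, uniformly in $Q_V$.
- For a fixed string $w$, at most $2^{nH_Q(V|W)}$ strings $v$ have joint type $Q_{VW}$ with $w$.

The *typical projector* $\Pi_S$ of a system $S$ is the spectral projector of $\rho_S$ onto the eigenvalues between $2^{-nH(S)-n^{2/3}}$ and $2^{-nH(S)+n^{2/3}}$ [19]. It is invariant under permutations of the copies, and
$$\operatorname{tr}(\rho_S\Pi_S)\to1,\qquad\Pi_S\rho_S\Pi_S\le2^{o(n)}\,\Pi_S/\operatorname{tr}\Pi_S.\tag{20}$$

We regard an indexed family of vectors as one vector in the direct sum, so its squared norm is the sum of the squared norms. The family
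$$\Psi_{xyz}=\sqrt{E_x}\sqrt{F_y}\sqrt{G_z}\,\psi$$
has $\|\Psi_{xyz}\|^2=P^{\otimes n}(x,y,z)$. Let $T$ be the set of $P$-typical triples. Any family $\Phi$ with $\|\Phi-\Psi\|\to0$ then satisfies
$$\sum_{(x,y,z)\in T}\|\Phi_{xyz}\|^2\to1.\tag{21}$$

Finally, define POVMs on $C_X$, $C_Y$ and $B_Z$ by
$$M_x=\operatorname{tr}_{B_X}(\rho_{B_X}E_x),\qquad N_y=\operatorname{tr}_{A_Y}(\rho_{A_Y}F_y),\qquad O_z=\operatorname{tr}_{A_Z}(\rho_{A_Z}G_z).$$
These are the original measurements with one input replaced by a fresh copy, as in the cut inflation of [5, 12].

## Appendix B: Proof of Lemma 4

The idea is to replace the measurement at $X$ by a test built from separate measurements on $B_Z$ and $C_Y$.

Consider the single-copy distribution
$$\hat P(x,b,c)=\langle\psi|E_x\otimes O_b\otimes N_c|\psi\rangle$$
of variables $X,\hat B,\hat C$. It has properties (a) and (b). Let $\hat T$ be the set of $\hat P$-typical triples. With $\Pi=\Pi_{B_Z}\otimes\Pi_{C_Y}$, define operators on $B_ZC_Y$ by
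$$W_x=\Pi\Big(\sum_{(b,c):\,(x,b,c)\in\hat T}O_b\otimes N_c\Big)\Pi,\qquad\text{so that }0\le W_x\le\mathbb 1.$$

**Inserting the test.** Since $\|\Pi\psi-\psi\|\to0$ and $\hat P^{\otimes n}(\hat T)\to1$, we have $\sum_x\langle\psi|E_x\otimes W_x|\psi\rangle\to1$. As $(\mathbb 1-W_x)^2\le\mathbb 1-W_x$, it follows that
$$\sum_x\|(\mathbb 1-W_x)\sqrt{E_x}\,\psi\|^2\to0.$$
Because $\{F_y\otimes G_z\}$ is a POVM, (21) applies to $\Phi_{xyz}=\sqrt{F_y}\sqrt{G_z}\,W_x\sqrt{E_x}\,\psi$. The operator $\sqrt{E_x}$ is a contraction that commutes with the other three, so removing it cannot decrease the norm. With $\sigma=\rho_{B_Z}\otimes\rho_{C_Y}$, we obtain
$$1-o(1)\le\sum_{(x,y,z)\in T}\operatorname{tr}\big[(F_y\otimes G_z)(\rho_{A_YA_Z}\otimes W_x\sigma W_x)\big].\tag{22}$$

**Passing to a classical distribution.** Define
$$\beta_b=\frac{\Pi_{B_Z}O_b\Pi_{B_Z}}{\operatorname{tr}\Pi_{B_Z}},\qquad\gamma_c=\frac{\Pi_{C_Y}N_c\Pi_{C_Y}}{\operatorname{tr}\Pi_{C_Y}}.$$
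By (20) and $W_x^2\le W_x$,
$$W_x\sigma W_x\le2^{o(n)}\frac{W_x}{\operatorname{tr}\Pi}=2^{o(n)}\sum_{(b,c):\,(x,b,c)\in\hat T}\beta_b\otimes\gamma_c.\tag{23}$$
The operators $\beta_b$ are positive and their traces sum to one, and the same holds for $\gamma_c$. Thus
$$R(b,c,y,z)=\operatorname{tr}\big[(F_y\otimes G_z)(\rho_{A_YA_Z}\otimes\beta_b\otimes\gamma_c)\big]$$
is a probability distribution on strings. Summing over $z$ or over $y$ gives
$$R(b,c,y)=R(b)R(c,y),\qquad R(b,c,z)=R(c)R(b,z).\tag{24}$$
The marginals $R(b)=\operatorname{tr}\beta_b$ and $R(c)=\operatorname{tr}\gamma_c$ are permutation invariant.

**Choosing a type.** By (22) and (23), the sum of $R(b,c,y,z)$ over all $(x,y,z,b,c)$ with $(x,y,z)\in T$ and $(x,b,c)\in\hat T$ is at least $2^{-o(n)}$. This set is a union of polynomially many type classes. One of them, with type $Q=Q_n$, therefore contributes at least $2^{-o(n)}$. Counting the possible strings $x$ gives
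$$2^{-o(n)}\le2^{nH_Q(X|\hat B\hat CYZ)}\;R\big[(b,c,y,z)\text{ has type }Q_{\hat B\hat CYZ}\big].\tag{25}$$

By permutation invariance, each $b$ of type $Q_{\hat B}$ has $R(b)\le2^{-nH_Q(\hat B)+o(n)}$. For fixed $(c,y)$, at most $2^{nH_Q(\hat B|\hat CY)}$ such strings have the required joint type. By (24), the probability in (25) is hence at most $2^{-nI_Q(\hat B:\hat CY)+o(n)}$. Exchanging the roles of $b$ and $c$, it is also at most $2^{-nI_Q(\hat C:\hat BZ)+o(n)}$.

So $Q_n$ satisfies (c) up to $o(1)$. Any limit point of $(Q_n)$ has marginals $P$ and $\hat P$, and satisfies (c) by continuity. ∎

## Appendix C: Proof of Lemma 6

We first modify a measurement so that its elements have small operator norm.

**Lemma 10.** *There are operators $D_x$ on $C_X$ such that $\tilde M_x=D_x^\dagger M_xD_x$ satisfies*
$$\sum_x\tilde M_x\le\mathbb 1,\qquad\|\tilde M_x\|\le\lambda_X:=2^{-nH(X|C_Y)+2n^{2/3}},\qquad\sum_x\|\sqrt{M_x}(D_x-\mathbb 1)\psi\|^2\to0.$$

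*Proof.* Write $\rho=\rho_{C_X}$ and $\Pi=\Pi_{C_X}$. Restricting to its support, we may assume that $\rho$ is invertible. Let $\rho_x=\rho^{1/2}M_x\rho^{1/2}$.

Since $\psi_C$ is pure, $H(C_X)=H(C_Y)$. Also, $\rho_x$ is the transpose, in the Schmidt basis, of the unnormalised state of $C_Y$ given $x$. Thus $\bigoplus_x\rho_x$ is the $n$-th tensor power of a state of entropy $H(XC_Y)$. Let $\Lambda_x$ be the spectral projector of $\rho_x$ onto the eigenvalues at most $2^{-nH(XC_Y)+n^{2/3}}$. By Chebyshev's inequality, $\sum_x\operatorname{tr}\rho_x(\mathbb 1-\Lambda_x)\to0$.

Set $D_x=\rho^{1/2}\Lambda_x\rho^{-1/2}\Pi$, so that
$$\tilde M_x=\Pi\rho^{-1/2}\Lambda_x\rho_x\Lambda_x\rho^{-1/2}\Pi.$$
The first claim follows from $\Lambda_x\rho_x\Lambda_x\le\rho_x$ and $\sum_x\rho_x=\rho$. The second follows from the eigenvalue bounds defining $\Lambda_x$ and $\Pi$.

For the third, note that $\|L\psi\|=\|L\rho^{1/2}\|_2$ for every operator $L$ on $C_X$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Moreover,
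$$\sqrt{M_x}(D_x-\mathbb 1)\rho^{1/2}=\sqrt{M_x}\rho^{1/2}(\Lambda_x-\mathbb 1)\Pi+\sqrt{M_x}\rho^{1/2}(\Pi-\mathbb 1).$$
The two terms are orthogonal. The sum in question is therefore at most $\sum_x\operatorname{tr}\rho_x(\mathbb 1-\Lambda_x)+\operatorname{tr}\rho(\mathbb 1-\Pi)$, which tends to zero. ∎

The same construction for $\{N_y\}$ gives operators $D'_y$ on $C_Y$ and $\tilde N_y=D_y'^\dagger N_yD'_y$, with $\|\tilde N_y\|\le\lambda_Y:=2^{-nH(Y|C_X)+2n^{2/3}}$.

*Proof of Lemma 6.* Consider the single-copy distribution
$$P'(x',y,z)=\langle\psi|M_{x'}\otimes F_y\otimes G_z|\psi\rangle.$$
Under $P'$, the variable $X'$ is independent of $Z$, and $(X',Y)$ is distributed as $(X,Y)$. Let $T'$ be the set of $P'$-typical triples, and define operators on $C_X$ by
$$S_{yz}=\sum_{x':\,(x',y,z)\in T'}\tilde M_{x'},\qquad\text{so that }0\le S_{yz}\le\mathbb 1.$$

**Inserting the test.** By Lemma 10, the distance between the families $\sqrt{M_{x'}}D_{x'}\sqrt{F_y}\sqrt{G_z}\,\psi$ and $\sqrt{M_{x'}}\sqrt{F_y}\sqrt{G_z}\,\psi$ tends to zero. Since $P'^{\otimes n}(T')\to1$, this gives $\sum_{y,z}\langle\psi|S_{yz}\otimes F_y\otimes G_z|\psi\rangle\to1$. Hence
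$$\sum_{y,z}\|(\mathbb 1-S_{yz})\sqrt{F_y}\sqrt{G_z}\,\psi\|^2\to0.\tag{26}$$
Define $\Phi_{xyz}=\sqrt{E_x}\,S_{yz}\sqrt{F_y}\,D'_y\sqrt{G_z}\,\psi$. Then
$$\Phi_{xyz}-\Psi_{xyz}=\sqrt{E_x}\,S_{yz}\sqrt{F_y}(D'_y-\mathbb 1)\sqrt{G_z}\,\psi+\sqrt{E_x}(S_{yz}-\mathbb 1)\sqrt{F_y}\sqrt{G_z}\,\psi.$$
The second family tends to zero by (26). For the first, sum over $x$, remove the contraction $S_{yz}$, and sum over $z$. This bounds its squared norm by
$$\sum_y\|\sqrt{F_y}(D'_y-\mathbb 1)\psi\|^2=\sum_y\|\sqrt{N_y}(D'_y-\mathbb 1)\psi\|^2\to0.$$
So (21) applies to $\Phi$.

**Choosing a type.** Each $\Phi_{xyz}$ is a sum, over the $x'$ with $(x',y,z)\in T'$, of the vectors
$$\phi_{x'xyz}=\sqrt{E_x}\,\tilde M_{x'}\sqrt{F_y}\,D'_y\sqrt{G_z}\,\psi.$$
Group these by the type of $(x',x,y,z)$. By (21) and the triangle inequality, there is a type $Q=Q_n$ whose class $T_Q$ has $(x,y,z)\in T$ and $(x',y,z)\in T'$ throughout, and for which
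$$2^{-o(n)}\le\sum_{x,y,z}\Big\|\sum_{x':\,(x',x,y,z)\in T_Q}\phi_{x'xyz}\Big\|^2\le2^{nH_Q(X'|XYZ)}\sum_{T_Q}\|\phi_{x'xyz}\|^2.\tag{27}$$
The second step is the Cauchy–Schwarz inequality.

**Bounding the norms.** For fixed $x',x,y$, summing over all $z$ and tracing out the sources $A$ and $B$ gives
$$\sum_z\|\phi_{x'xyz}\|^2=\langle\psi_C|\tilde M_{x'}M_x\tilde M_{x'}\otimes\tilde N_y|\psi_C\rangle\le\lambda_Y\operatorname{tr}(\rho_{C_X}\tilde M_{x'}M_x\tilde M_{x'}).$$
For fixed $x',x$, at most $2^{nH_Q(Y|XX')}$ strings $y$ occur in $T_Q$. Finally,
$$\sum_{x',x}\operatorname{tr}(\rho_{C_X}\tilde M_{x'}M_x\tilde M_{x'})=\sum_{x'}\operatorname{tr}(\rho_{C_X}\tilde M_{x'}^2)\le\lambda_X.$$
Substituting into (27) gives
$$2^{-o(n)}\le2^{n[H_Q(X'|XYZ)+H_Q(Y|XX')]}\lambda_X\lambda_Y.$$
So $Q_n$ satisfies (18) up to $o(1)$. Any limit point of $(Q_n)$ has marginals $P$ and $P'$, and is the required extension. ∎
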